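# Patience in Place of Prediction: Worst-Case Deferrable Load Control with Extended Deadlines

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask how much additional patience from deferrable loads makes up for not knowing the future. A real-time controller faces arbitrary inputs and is compared with a clairvoyant scheduler whose charging windows are $C$ times shorter. For nonnegative net base load and unlimited charging rates, we determine the optimal competitive ratio exactly, for every $C\ge1$, for every power cost and for the peak. The optimal gap in load variance, relative to the clairvoyant's mean square load, is $(9/16)^{1/3}C^{-2/3}+O(1/C)$. The optimal peak ratio solves $\rho\ln\rho-\rho+1=1/C$. The algorithm uses no predictions, and a variant has the same orders of convergence under constant charging rate limits. When renewable generation can exceed non-deferrable load, and rates are unlimited, we find the exact tradeoff among peak ratio, patience, extra renewable generation and prediction error.

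## Keywords

Deferrable load control; Competitive analysis; Resource augmentation; Renewable generation

## 1. INTRODUCTION

Electric vehicles and other deferrable loads need a given amount of energy by a given time. A utility can use the freedom this leaves to flatten its aggregate load. With complete information the problem is well understood. A single schedule minimizes every convex cost of the aggregate load, and it can be computed in a decentralized way [8].

In real time, neither future generation nor future demand is known. Gan, Wierman, Topcu, Chen and Low [9] studied a model predictive controller for this setting. They showed that its expected load variance tends to zero as the horizon grows, which suggests that time to react can substitute for information.

Their analysis assumes independent arrivals with a known mean and base load errors produced by a known, decaying filter. It also assumes that a perfectly flat continuation exists at every step, so that deadlines and rate limits never obstruct the plan. It does not tell us whether flexibility substitutes for information without these assumptions, or at what rate.

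*Summary and contributions of this paper.*

**Our aim is to find the worst-case exchange rate between the patience of loads and knowledge of the future.** Inputs are arbitrary, and loads may have any mixture of window lengths. The controller may use windows $C$ times as long as those of a clairvoyant benchmark. There are three contributions.

First, we solve the problem when net base load is nonnegative and charging rates are unlimited (Theorems 1 and 2). For the cost $\sum_t d(t)^\alpha$ of the aggregate load $d$, with $\alpha>1$, the optimal competitive ratio is

$$\min_{z>1}\ \left(\frac{z-1+1/C}{\ln z}\right)^{\alpha-1}\frac{1-z^{1-\alpha}}{(\alpha-1)\ln z}.$$

The loss decays as $C^{-2/3}$ for the quadratic cost, which governs variance, and as $C^{-1/2}$ for the peak. Objectives that are interchangeable offline therefore have different prices in real time.

Second, we show that constant rate limits do not change these two exponents (Theorem 3). This holds even if the benchmark is exempt from the limits.

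Third, we allow renewable generation to exceed non-deferrable load, again with unlimited rates (Theorem 4). We characterize the attainable combinations of peak ratio, patience, extra generation and prediction error. Every attainable peak guarantee extends to all convex costs simultaneously. Perfect predictions of generation improve the optimal peak ratio by exactly the factor $1-1/C$.

The variance guarantees are additive, on the scale of the mean square load. They complement the average-case bounds of [9] and do not imply them.

*Related work.*

Stochastic analyses of load variance include tail bounds for the controller of [9] under the same valley-filling assumption [5], and optimal distributed schedulers [11].

The case $C=1$ without renewables or rate limits is a slotted version of online speed scaling [13]. Bansal, Kimbrel and Pruhs [3] proved that the optimal peak ratio there is $e$. They also gave the ratio $2(\alpha/(\alpha-1))^\alpha e^\alpha$ for power costs. Bansal, Chan, Katz and Pruhs [2] gave the lower bound $e^{\alpha-1}/\alpha$ and an upper bound of about $2.4$ for $\alpha=2$. At this endpoint our formula gives $1.544\ldots$ for $\alpha=2$. Our main concern is the dependence on $C$.

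Zhao, Lin and Chen [14] compute optimal peak ratios for vehicle charging with interval predictions and unextended deadlines. Our peak lower bound uses an argument from [3, 14]: the controller must remain competitive against the most favorable continuation of the input. Its arrival pattern adapts the one in [3].

Comparing with a more constrained clairvoyant is resource augmentation [10]. Deadlines stretched in proportion to window length appear in [4], and shortened windows appear in speed scaling with predictions [1]. Neely, Tehrani and Dimakis [12] trade a common delay bound against an additive cost gap, for bounded inputs and exogenous prices. Our guarantees need no bound on the inputs or on the spread of window lengths. Geometric levels with a random offset are a standard device in online algorithms [6].

## 2. MODEL OVERVIEW AND NOTATION

Time is divided into slots $1,\dots,T$. We make no statistical assumptions, and write $x^+=\max\{x,0\}$.

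### 2.1 Renewable generation and non-deferrable load

Non-deferrable load $b(t)\ge0$ and renewable generation $w(t)\ge0$ are revealed at the start of slot $t$. Unused generation is curtailed.

If generation never exceeds non-deferrable load, we subtract it from $b$ and take $w\equiv0$. We call this the *no-surplus* case. A signed net base load with a known lower bound also reduces to this case by adding a constant, which does not affect variance.

In the general case the controller has finite upper predictions $w_t(\tau)$ at time $t$. They are exact for $\tau\le t$, and

$$w(\tau)\le w_t(\tau)\le(1+\eta)w(\tau).$$

The value $\eta=\infty$ removes the second inequality, so that nameplate capacity is a valid prediction. By taking running minima, we assume that $w_t(\tau)$ is nonincreasing in $t$. We set $w_0=w_1$. Demand is never predicted.

### 2.2 Deferrable load

Load $n$ arrives in slot $s_n$. It then reveals an energy request $P_n$, an integer nominal length $\ell_n\ge1$, and a deadline $e_n\le T$ with

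$$e_n-s_n+1\ge C\ell_n .$$

The known constant $C\ge1$ is the *patience*. The *nominal window* of the load is $I_n=\{s_n,\dots,s_n+\ell_n-1\}$.

A real-time controller chooses consumptions $p_n(t)\ge0$ from the information available at time $t$. It must deliver exactly $P_n$ during slots $s_n,\dots,e_n$. Rates are unlimited unless we say otherwise.

A *rate-limited* controller must also obey $p_n(t)\le\bar p_n:=P_n/\ell_n$. This is the tightest constant limit compatible with the nominal window, so such a controller respects every other compatible constant limit.

### 2.3 The deferrable load control problem

A *benchmark* is any schedule $p^*$, chosen in hindsight and without rate limits, that serves each load within its nominal window. It receives generation $w/\gamma$, where $\gamma\ge1$. The aggregate loads of the controller and the benchmark are

$$d=\Big(b+\sum_np_n-w\Big)^+,\qquad d^*=\Big(b+\sum_np^*_n-w/\gamma\Big)^+ .$$

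Our guarantees hold against every benchmark.

A *cost* is a nondecreasing convex function $U$ on $[0,\infty)$ with $U(0)=0$. Every cost is a nonnegative mixture of the functions $(x-\theta)^+$, $\theta\ge0$.

For $\alpha>1$, let $\rho_\alpha(C)$ be the infimum of the ratios $r$ such that, for every $T$, some controller has $\sum_td(t)^\alpha\le r\sum_td^*(t)^\alpha$ on all no-surplus inputs. Define $\rho_\infty(C)$ in the same way for the peak $\max_td(t)$. Averaging a randomized controller over its coins preserves feasibility and cannot increase these objectives, so deterministic controllers suffice.

As in [9], $V(d)$ is the variance of $d(1),\dots,d(T)$. Without surplus all schedules draw the same total energy, and so

$$V(d)-V(d^*)=\frac1T\sum_t\big(d(t)^2-d^*(t)^2\big).\tag{1}$$

## 3. ALGORITHM DESIGN

At each time, the input seen so far forces the benchmark to draw some amount of energy above each load level. Our algorithms treat these amounts as budgets and serve demand as quickly as the budgets permit.

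From now on, regard $b(t)$ as a load with nominal window $\{t\}$, deadline $t$ and no rate limit. A *demand* $P$ assigns a nonnegative energy to each load. For a set $S$ of slots and a supply profile $\sigma\ge0$, write

$$P[S]=\sum_{n:\,I_n\subseteq S}P_n,\qquad \sigma(S)=\sum_{t\in S}\sigma(t).$$

We say that $P$ *fits* under $\sigma$ if it can be served from $\sigma$ within the nominal windows. By the max-flow min-cut theorem, the least energy that must be dropped to make $P$ fit is

$$G(P,\sigma)=\max_S\{P[S]-\sigma(S)\}.\tag{2}$$

To check that $P$ fits, it suffices to check intervals $S$.

We use one result from [8]: the offline schedule of minimum variance minimizes the sum over slots of any strictly convex function of the net load. By taking limits, the same holds for any convex function. Hence one offline solution gives $G(P,\sigma+y)$ for all constants $y\ge0$.

### 3.1 Deferrable load control without rate limits

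Fix $\rho\ge1$ and a closed, unbounded set of *levels* $\mathcal L\subseteq[0,\infty)$ containing $0$. Let $P^t$ be the demand that has arrived by time $t$. Define the budget and the balance

$$D_t(\theta)=G\big(P^t,\ w_t/\gamma+\theta/\rho\big),\qquad B_t(\theta)=D_t(\theta)-\sum_{\tau<t}(d(\tau)-\theta)^+ .$$

The budget starts at $D_0=0$ and is nondecreasing in $t$.

> **Algorithm 1.** In each slot $t$:
>
> (i) Compute $D_t$ by solving the offline problem for $P^t$, including past slots.
>
> (ii) Set $g_t=\min_{\theta\in\mathcal L}\{\theta+B_t(\theta)\}$.
>
> (iii) Serve pending loads, earliest deadline first, until none remains or consumption reaches $w(t)+g_t$.

### 3.2 Deferrable load control with rate limits

With rate limits, no real-time dispatch rule serves every feasible input, even under constant supply [7]. There is also a difficulty specific to budgets. While an urgent load is held back by its limit, other loads may spend the budget it will need later. Algorithm 2 prevents this by keeping a reserve. It applies in the no-surplus case.

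Fix $K$ with $1<K\le C-1$. Index the energy of deferrable load $n$ uniformly by $y\in(0,\ell_n]$, and make the part with index $y$ *due* in slot

$$s_n-1+\lceil(C-K)\ell_n+Ky\rceil\le e_n .$$

The energy of one load due in one slot is a *piece*. It has size at most $\bar p_n/K$. Each $b(t)$ is a single piece, due at $t$.

> **Algorithm 2.** In each slot $t$:
>
> (i) Compute $D_t$, define $g_t(F)=\min_{\theta\in\mathcal L}\{\theta+(B_t(\theta)-F)^+\}$, and set $F=0$.
>
> (ii) Scan the pending pieces in order of due slot. Give each as much as its remaining energy and its load's rate limit allow, without raising consumption above $g_t(F)$.
>
> (iii) If the piece is unfinished and its load is below its rate limit, *halt* the scan. Otherwise add its remaining energy to $F$ and continue.

Both algorithms respect their budgets. The main task will be to show that they meet their deadlines.

**Proposition 1.** *Both algorithms satisfy*

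$$\sum_t(d(t)-\theta)^+\le\sum_t(d^*(t)-\theta/\rho)^+\qquad\text{for all }\theta\in\mathcal L .$$

**Averaging.** For $z>1$ and $\xi\in[0,1)$, let $\mathcal L_\xi=\{0\}\cup\{z^{k+\xi}:k\in\mathbb Z\}$. The *$z$-averaged* version of either algorithm simulates one copy for each $\xi$. It gives each load the average over $\xi$ of its consumptions in the copies. Section A.3 quantifies the loss from using finitely many copies.

## 4. PERFORMANCE EVALUATION

We address three questions. How much does patience reduce the loss from uncertainty? Do rate limits change the answer? What are predictions of generation worth? Proofs are in the appendix.

*The value of patience.*

**Theorem 1.** *Assume no surplus. Let $C\ge1$ and $z>1$, and set*

$$\rho=\frac{z-1+1/C}{z-1},\qquad R=\rho\,\frac{z-1}{\ln z}.$$

*Then the $z$-averaged Algorithm 1 meets every deadline, and for every cost $U$,*

$$\sum_tU(d(t))\le\int_0^1\frac{z^\xi}{R}\sum_tU\big(Rz^{-\xi}d^*(t)\big)\,d\xi.\tag{3}$$

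*In particular, $\max_td(t)\le R\max_td^*(t)$.*

With the right choice of $z$, this guarantee is optimal for each power cost and for the peak.

**Theorem 2.** *For every $C\ge1$ and $\alpha>1$,*

$$\rho_\alpha(C)=\min_{z>1}\ \left(\frac{z-1+1/C}{\ln z}\right)^{\alpha-1}\frac{1-z^{1-\alpha}}{(\alpha-1)\ln z}.\tag{4}$$

*Moreover, $\rho_\infty(C)$ is the root $\rho>1$ of $\rho\ln\rho-\rho+1=1/C$.*

The lower bound in (4) holds in expectation over input distributions that the controller knows in advance. A correct stochastic model therefore cannot improve the ratio in general.

**Corollary 1.** *Assume no surplus. The least $\varepsilon$ for which real-time control can guarantee*

$$V(d)\le V(d^*)+\frac{\varepsilon}{T}\sum_td^*(t)^2$$

*on all inputs and horizons is $\rho_2(C)-1$. As $C\to\infty$,*

$$\rho_2(C)=1+(9/16)^{1/3}C^{-2/3}+O(1/C),\qquad \rho_\infty(C)=1+\sqrt{2/C}+O(1/C).$$

The formulas give the following values.

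| $C$ | 1 | 2 | 10 | 100 |
|---|---|---|---|---|
| $\rho_2(C)$ | 1.54 | 1.36 | 1.14 | 1.03 |
| $\rho_\infty(C)$ | 2.72 | 2.16 | 1.48 | 1.14 |

The controller of [9] has no bounded peak ratio at any patience. Take zero base load, a common deadline $T$, nominal lengths $1$, and independent requests equal to $0$ or $1$ with equal probability. Consider the path on which exactly the first $T+1-\lceil C\rceil$ requests equal $1$. During those slots the formula in [9, Section A.2] gives $d(t)=\frac12+\frac12\sum_{\tau\le t}(T-\tau+1)^{-1}$. The peak exceeds $\frac12\ln(T/\lceil C\rceil)$, while the benchmark's peak is $1$.

*The impact of rate limits.*

**Theorem 3.** *Assume no surplus. Let $1<K\le C-1$ and $z>K/(K-1)$, and set*

$$\rho=\frac{z-1+1/(C-K)}{z-1-z/K},\qquad R=\rho\,\frac{z-1}{\ln z}.$$

*Then the $z$-averaged Algorithm 2 is rate-limited, meets every deadline and satisfies (3). As $C\to\infty$, the optimal ratios among rate-limited controllers are $1+\Theta(C^{-2/3})$ for the quadratic cost and $1+\Theta(C^{-1/2})$ for the peak.*

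*The value of predicting renewable generation.*

We now allow arbitrary $w\ge0$. For $C>1$, put $\kappa=C/(C-1)$. For $x\ge c>0$, put

$$H(x,c)=x\ln\frac xc-x+c=\max_{z\ge1}\{x\ln z-c(z-1)\}.$$

**Theorem 4.** *Let $C>1$, $\rho\ge1$, $\gamma\ge1$ and $\eta\in[0,\infty]$, and let rates be unlimited. The following are equivalent.*

*(a) For every horizon, some controller guarantees $\max_td(t)\le\rho\max_td^*(t)$.*

*(b) On every input, Algorithm 1 with $\mathcal L=[0,\infty)$ meets every deadline and satisfies $\sum_tU(d(t))\le\rho^{-1}\sum_tU(\rho d^*(t))$ for every cost $U$.*

*(c) For all $c>0$ and $\omega\ge0$ with $\rho c+\gamma\omega=1$,*

$$H(1-\omega,c)\ge\min\{\ln\kappa,\ c/C+(1+\eta)\,\omega\ln\kappa\}.\tag{5}$$

*For $\eta=\infty$, the right side of (5) means $\ln\kappa$.*

Call $(\rho,\gamma)$ *attainable* if these conditions hold.

**Corollary 2.** *In the setting of Theorem 4:*

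*(i) No pair with $\gamma=1$ is attainable.*

*(ii) A pair $(\rho,\gamma)$ is attainable with $\eta=0$ if and only if $(\kappa\rho,\gamma)$ is attainable with $\eta=\infty$. No ratio below $\kappa$ is attainable with $\eta=\infty$.*

*(iii) With $\eta=\infty$, the pair $\rho=\kappa\rho_\infty(C)$, $\gamma=1+\ln\kappa/\ln\rho_\infty(C)$ is attainable. Both entries are $1+O(C^{-1/2})$.*

For patient loads, unknown demand thus raises the peak ratio by order $C^{-1/2}$. Unknown generation raises it by only order $1/C$ more.

## 5. CONCLUDING REMARKS

Patience substitutes for information on arbitrary inputs. Without surplus generation, the loss is of order $C^{-2/3}$ for the quadratic cost and $C^{-1/2}$ for the peak, with or without constant rate limits. Without rate limits the ratios are known exactly.

We have not determined the exact constants under rate limits, or the exact quadratic ratio with surplus generation. We have also not treated rate limits and surplus together. A further question is how predictions of demand would change the two exponents.

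## APPENDIX

## A. PROOFS

We view Algorithm 1 as a scan like that of Algorithm 2. Each load is one piece due at its deadline, there are no rate limits, the reserve $F$ stays zero, and consumption is capped at $w(t)+g_t(0)$. Put $\mu=0$ for Algorithm 1 and $\mu=1/K$ for Algorithm 2. In both cases either $\mu=0$ or $w\equiv0$.

### A.1 Proof of Proposition 1

Let $Z_t(\theta)=B_t(\theta)-(d(t)-\theta)^+$ and $Z_0=0$. We show by induction that $Z_t\ge0$ on $\mathcal L$.

Since $B_t\ge Z_{t-1}\ge0$, the claim is clear for $\theta\ge d(t)$. Otherwise, let $F$ be the reserve when the last piece to receive energy in slot $t$ was served. Then $d(t)\le g_t(F)$, which gives

$$Z_t(\theta)\ge F\ge0\qquad\text{for all }\theta\in\mathcal L\text{ with }\theta<d(t).\tag{6}$$

Thus $\sum_t(d(t)-\theta)^+\le D_T(\theta)$. Dropping a benchmark's draw above $\theta/\rho$ makes the demand fit under $w/\gamma+\theta/\rho$. Hence $D_T(\theta)\le\sum_t(d^*(t)-\theta/\rho)^+$. ∎

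We also record a converse of (6). If the scan halts with reserve $F$, consumption is at least $w(t)+g_t(F)$. The level $\theta$ attaining $g_t(F)$ then satisfies

$$\theta\le d(t),\qquad Z_t(\theta)\le F.\tag{7}$$

### A.2 Two lemmas

**Lemma 1.** *Let $\tilde P\le P$ and $\tilde A\le A$ be demands, and let $0\le\sigma'\le\sigma$. If $\tilde P$ fits under $\sigma$, then*

$$G(\tilde P+\tilde A,\sigma')\le G(P+A,\sigma')-G(P,\sigma).$$

*Proof.* Let $S$ attain $G(P,\sigma)$ and let $S'$ attain $G(\tilde P+\tilde A,\sigma')$ in (2). Checking each load and each slot separately gives

$$(P+A)[S\cup S']\ge P[S]+(\tilde P+\tilde A)[S']-\tilde P[S\cap S'],$$

$$\sigma'(S\cup S')\le\sigma(S)+\sigma'(S')-\sigma(S\cap S').$$

Subtract, and use $\tilde P[S\cap S']\le\sigma(S\cap S')$. ∎

Suppose that some piece is unfinished at the end of its due slot, and let $t_2$ be the first such slot. Call the pieces due by $t_2$ *urgent*. Let $a(t)$ be the urgent energy that arrives in slot $t$, and let $j_t=t_2+1-t$.

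**Lemma 2.** *There are $t_1\le t_2$ and levels $\lambda(t_1)\le\dots\le\lambda(t_2)$ in $\mathcal L$ such that*

$$\sum_t\big(a(t)-\Delta_t\big)>\sum_t\big(\lambda(t)+w(t)\big)-\mu\sum_{t:\,\lambda(t)>\lambda(t-1)}\lambda(t)\,j_t.\tag{8}$$

*Here all sums are over $t_1\le t\le t_2$, $\lambda(t_1-1)=0$, and $\Delta_t=D_t(\lambda(t))-D_{t-1}(\lambda(t))$.*

*Proof.* For $t\le t_2$, let $v(t)$ be the urgent energy served in slot $t$, and let $Q(t)$ be the urgent energy pending afterwards. Let $F(t)$ be the reserve when the scan either halts at an urgent piece or has passed all urgent pieces. We claim that

$$F(t)\le\mu\,v(t)\,(t_2-t).\tag{9}$$

This is trivial for Algorithm 1. In Algorithm 2, a load contributing to $F(t)$ has received $\bar p_n$ in this slot, all on urgent pieces. No earlier due slot was missed, so it began the slot with at most $(t_2-t+1)\bar p_n/K$ urgent energy. It therefore retains at most $(t_2-t)\bar p_n/K$. Summing over these loads gives (9).

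Call a slot *busy* if its scan halts at an urgent piece. In a busy slot, $v(t)=w(t)+d(t)$ and (7) holds with $F=F(t)$. In any other slot, $Q(t)=F(t)$.

Define $\Phi_t(\theta)=Q(t)-Z_t(\theta)$. Choose $\lambda(t_2+1)\in\mathcal L$ so large that $D_{t_2}$ vanishes there. Then $\Phi_{t_2}(\lambda(t_2+1))=Q(t_2)>0$. For $t=t_2,t_2-1,\dots$, write $\lambda=\lambda(t+1)$ and $\epsilon_t=\mu\lambda(t_2-t)$, and proceed as follows.

1. If $\Phi_t(\lambda)\le\epsilon_t$, set $t_1=t+1$ and stop. This does not happen at $t_2$, and it happens at $t=0$ at the latest.

2. Otherwise, if $v(t)\ge w(t)+\lambda$, set $\lambda(t)=\lambda$. No non-urgent piece was served in this slot. If one had been, then $d(t)>\lambda$, and (6) would give $Z_t(\lambda)\ge F(t)=Q(t)$, which is case 1.

3. Otherwise $v(t)<w(t)+\lambda$, so $F(t)\le\epsilon_t$ by (9). The slot is busy, since otherwise $\Phi_t(\lambda)\le Q(t)=F(t)\le\epsilon_t$. Let $\lambda(t)$ be the level in (7). Then $\lambda(t)<\lambda$ and $\Phi_t(\lambda)\le Q(t)\le\Phi_t(\lambda(t))+\epsilon_t$.

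In cases 2 and 3 we have $d(t)=v(t)-w(t)\ge\lambda(t)$. Hence

$$\Phi_t(\lambda(t))-\Phi_{t-1}(\lambda(t))=a(t)-\Delta_t-w(t)-\lambda(t).$$

Sum these identities from $t_1$ to $t_2$. An error $\epsilon_t$ is incurred only in cases 1 and 3, and $\epsilon_{t_2}=0$. The errors add up to the last term of (8). Since $Q(t_2)>0$, inequality (8) follows. ∎

### A.3 Proof of Theorems 1 and 3

*Deadlines.* Put $C'=C$ for Algorithm 1 and $C'=C-K$ for Algorithm 2. In both cases $C'\ge1$. Suppose that the copy with levels $\mathcal L_\xi$ misses a due slot. Apply Lemma 2 and set

$$\Lambda=\sum_t\lambda(t)=\sum_t\big(\lambda(t)-\lambda(t-1)\big)j_t .$$

A deferrable load with an urgent piece has $C'\ell_n\le t_2+1-s_n$. If $s_n\le k\le t_2$, its nominal window therefore ends by $k+(t_2-k)/C'$.

Let $[i,k]$ be a maximal run of slots with a common level $\lambda$. Lemma 1 with $\tilde P=0$, followed by (2), gives

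$$D_k(\lambda)-D_{i-1}(\lambda)\ge\sum_{t=i}^ka(t)-\frac\lambda\rho\Big(k-i+1+\frac{t_2-k}{C'}\Big).$$

Summing over runs bounds the left side of (8) by

$$\frac1\rho\Big(\Lambda+\frac1{C'}\sum_{t:\,\lambda(t)>\lambda(t-1)}\lambda(t-1)\,j_t\Big).$$

Whenever the level rises, $\lambda(t)\ge z\lambda(t-1)$. So $\lambda(t-1)$ is at most $1/(z-1)$ times the rise, and $\lambda(t)$ is at most $z/(z-1)$ times the rise. Now (8) implies

$$\frac1\rho\Big(1+\frac1{C'(z-1)}\Big)\Lambda>\Big(1-\frac{\mu z}{z-1}\Big)\Lambda .$$

The two sides are equal by the choice of $\rho$, a contradiction. Every copy is therefore feasible, and so is their average.

*Costs.* Fix $c>0$. Let $\theta_\xi$ be the least element of $\mathcal L_\xi$ that is at least $\rho c$. For uniform $\xi$, the level $\theta_\xi$ has the same distribution as $\rho cz^\xi$, so its mean is $Rc$. Write $d_\xi$ for the aggregate load of copy $\xi$. Jensen's inequality and Proposition 1 give

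$$\sum_t(d(t)-Rc)^+\le\int_0^1\sum_t(d_\xi(t)-\theta_\xi)^+d\xi\le\int_0^1\sum_t(d^*(t)-cz^\xi)^+d\xi .$$

This is (3) for $U(x)=(x-Rc)^+$. It extends to $c=0$ by continuity, and to every cost by taking mixtures. The choice $c=\max_td^*(t)$ gives the peak bound.

With $m$ equally spaced offsets, use instead the least level that is at least $\rho cz^{1/m}$. The same argument gives (3) with $R$ replaced by $z^{2/m}R$.

*Orders in Theorem 3.* Take $K=C/2$ and $z=e^u$, with $u\to0$ and $Cu\to\infty$. Then $\rho=1+O(1/(Cu))$. By (3), the quadratic ratio is at most

$$\rho\,\frac{\sinh^2(u/2)}{(u/2)^2}=1+O\Big(u^2+\frac1{Cu}\Big).$$

The peak ratio is at most $R=1+O(u+1/(Cu))$. Choose $u=C^{-1/3}$ and $u=C^{-1/2}$, respectively. The matching lower bounds follow from Corollary 1, which applies to all controllers. ∎

### A.4 Proof of Theorem 2

The upper bound in (4) is (3) with $U(x)=x^\alpha$. For the peak, let $z>1$ solve $z\ln z-z+1=1/C$. Then $R=z$ in Theorem 1. The peak lower bound is proved at the end of Section A.5.

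An input with patience $C>1$ also has patience $1$, and both formulas are continuous in $C$. It therefore suffices to prove the lower bounds for $C>1$.

For (4) we construct random arrivals together with a martingale price. No real-time controller can gain against such a price by deferring demand, but the benchmark can.

*Step 1: parameters.* Put $\beta=(\alpha-1)/(z^{\alpha-1}-1)$, and note that $\beta<1/\ln z$. Choose $z>1$ such that

$$R=\frac{z-1/\kappa}{\ln z}=\frac\beta\alpha\,(z^\alpha-1/\kappa).\tag{10}$$

Such a $z$ exists. The ratio of the last expression to the middle one tends to $1/\alpha$ as $z\downarrow1$, and to infinity as $z\to\infty$.

Let $\epsilon$ be the reciprocal of a large integer. Set $\delta=\ln^{-2}(1/\epsilon)$ and $\nu=1+\delta$. Constants in $O(\cdot)$ and $\Theta(\cdot)$ depend only on $\alpha$ and $C$.

*Step 2: a fluid input.* Time $s$ runs over $[0,1-\epsilon]$, and $x=1-s$. Fluid arrives at a rate $a=a(s)$ to be specified. For each $y>0$, an auxiliary queue receives this fluid, serves it at rate $y$, and discards any content above $yx/C$. Let $q_y$ be its content.

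Initially the queues with $y\le1$ are full and the others are empty. The quantity $q_y/y$ moves with velocity $a/y-1$ between the barriers $0$ and $x/C$. It is therefore always nonincreasing in $y$.

Maintain a number $c$, initially $1$. Call the state *settled* if queue $c$ is full and queue $zc$ is empty. Whenever the state is settled, multiply or divide $c$ by $\nu$ at random, with probabilities that preserve the mean of $c^{\alpha-1}$. Repeat at once if the state is still settled. Otherwise, until it is settled again, set

$$a=zc\ \text{ after an upward move},\qquad a=c/\kappa\ \text{ after a downward move}.$$

During an upward phase, queues $y\le c/\nu$ stay full and queues $y\ge zc$ stay empty. Queue $c$ is not full, so no higher queue is full. No queue below $zc$ idles, since $a=zc$.

During a downward phase, queues $y\le c$ stay full and queues $y\ge\nu zc$ stay empty. Queue $zc$ is nonempty, so no lower queue is empty. No queue above $c$ discards, since there $a/y-1<-1/C$.

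Thus, at almost every time,

$$\dot q_y=-y/C\ \ (y\le c/\nu),\qquad \dot q_y=a-y\ \ (c<y<zc),\qquad q_y=0\ \ (y\ge\nu zc).\tag{11}$$

In the two remaining bands, $|\dot q_y|=O(c)$. Only queues $y\le c$ discard, and they do so at rate at most $a-y/\kappa$.

The process is well defined. If $c$ changes by a factor of at least $z$ between two settled states, some queue goes from empty to full or from full to empty. Up to the first such change, $q_y/y$ for that queue moves at speed at most $\nu z$. The change therefore takes time at least $\epsilon/(C\nu z)$. Hence $c$ stays in a deterministic compact subset of $(0,\infty)$. An infinite sequence of moves would almost surely leave this set, so there are finitely many moves. By optional sampling, $c(s)^{\alpha-1}$ is a bounded martingale for the history of the construction.

*Step 3: two balance equations.* Define

$$\Xi=\frac1{\ln z}\int_0^\infty\frac{q_y}{y}\,dy,\qquad \Psi=\beta\int_0^\infty q_y\,y^{\alpha-2}dy,\qquad \Gamma=c^{\alpha-1}\Xi-\Psi .$$

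By (10) and (11),

$$\dot\Xi=a-Rc+O(\delta c),\qquad \dot\Psi=c^{\alpha-1}(a-Rc)+O(\delta c^\alpha).\tag{12}$$

Let $\mathcal A=\mathbf E\int ac^{\alpha-1}ds$ and $\mathcal B=\mathbf E\int c^\alpha ds$, with both integrals over $[0,1-\epsilon]$. The martingale property gives

$$\mathbf E\big[c(s)^{\alpha-1}\Xi(s)\big]=\Xi(0)+\mathbf E\int_0^sc^{\alpha-1}\dot\Xi .$$

Let $\Gamma_0$ be the value of $\Gamma$ before the first move. The main terms in (12) cancel, leaving

$$\mathbf E\,\Gamma(s)=\Gamma_0+O(\delta\mathcal B).\tag{13}$$

Next we show that $\Gamma=\Theta(xc^\alpha)$. By monotonicity and (11), the function $y\mapsto q_y/y$ is $x/C$ times an average of indicators of intervals $(0,Y]$, with $Y\in[c/\nu,\nu zc]$. So $\Gamma$ is $x/C$ times the corresponding average of

$$k(Y)=\frac{c^{\alpha-1}Y}{\ln z}-\frac\beta\alpha Y^\alpha .$$

Let $k_0=1/\ln z-\beta/\alpha>0$. Then $k(c)=k_0c^\alpha$, and (10) gives $k(zc)=k_0c^\alpha/\kappa$. Since $k$ is concave, $k(Y)=\Theta(c^\alpha)$ on the whole range of $Y$ when $\delta$ is small. This proves the claim.

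Now (13) gives $\mathcal B=O\big((1+\delta\mathcal B)\ln(1/\epsilon)\big)$. As $\mathcal B$ is finite, it follows that $\mathcal B=O(\ln(1/\epsilon))$ and $\delta\mathcal B\to0$. Using (13) again, $\mathbf E[xc^\alpha]=\Theta(1)$ at all times. Finally, integrate the second equation of (12) and use $\Psi=O(xc^\alpha)$. We obtain

$$\mathcal B=\Theta(\ln(1/\epsilon)),\qquad \mathcal A=R\mathcal B+O(1).\tag{14}$$

*Step 4: the controller's cost.* Let $T\to\infty$ through multiples of $1/\epsilon$. After time $1-\epsilon$, set $a=0$ and freeze $c$. Take $b=w=0$. In each slot $t\le(1-\epsilon)T$, release one load with deadline $T$ and

$$P_t=T\int_{(t-1)/T}^{t/T}a\,ds,\qquad \ell_t=\Big\lfloor\frac{T+1-t}C\Big\rfloor .$$

Let $M_t=c(t/T)^{\alpha-1}$. Both $P_t$ and $d(t)$ are determined by the history up to time $t/T$, and they have the same total. Hence

$$\mathbf E\sum_td(t)M_t=\mathbf E\Big[M_T\sum_td(t)\Big]=\mathbf E\sum_tP_tM_t .$$

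The frozen period adds $\epsilon\,\mathbf E\,c(1-\epsilon)^\alpha=O(1)$ to $\mathbf E\int c^\alpha$. Hölder's inequality and bounded convergence give

$$\liminf_{T\to\infty}\ \mathbf E\,\frac1T\sum_td(t)^\alpha\ \ge\ \frac{\mathcal A^\alpha}{(\mathcal B+O(1))^{\alpha-1}}.\tag{15}$$

*Step 5: the benchmark's cost.* Let $X(y)$ be the total fluid discarded by queue $y$. The fluid it accepts during arrival slots $t,\dots,t'$, multiplied by $T$, is at most

$$y(t'-t+1)+y(T-t')/C\le y\,(t'-t+\ell_{t'}+2).$$

The nominal windows of those loads cover at least $t'-t+\ell_{t'}\ge\epsilon T/C-1$ slots. So the accepted demand fits under the constant supply $(1+o(1))y$, uniformly in $y$ and in the sample path.

The offline optimum therefore satisfies $\sum_t(d^*(t)-(1+o(1))y)^+\le TX(y)$ for all $y$. Integrate against $\alpha(\alpha-1)y^{\alpha-2}dy$, and use the bound on discarding from Step 2. This gives

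$$\limsup_{T\to\infty}\ \mathbf E\,\frac1T\sum_td^*(t)^\alpha\ \le\ \alpha\mathcal A-\frac{\alpha-1}\kappa\,\mathcal B.\tag{16}$$

Letting $\epsilon\to0$ in (14)–(16) yields

$$\rho_\alpha(C)\ge\frac{R^\alpha}{\alpha R-(\alpha-1)/\kappa}.$$

By (10),

$$\big(\alpha R-(\alpha-1)/\kappa\big)(z^{\alpha-1}-1)=(\alpha-1)z^{\alpha-1}(z-1/\kappa)=(\alpha-1)z^{\alpha-1}R\ln z .$$

The lower bound thus equals the expression in (4) at this $z$. The upper bound holds for every $z$, so this $z$ attains the minimum and (4) follows. ∎

### A.5 Proof of Theorem 4

**(b) implies (a).** Take $U(x)=(x-\rho\max_td^*(t))^+$.

**(c) implies (b).** The cost bound follows from Proposition 1 by taking mixtures. Suppose that a deadline is missed, and apply Lemma 2 with $\mu=0$.

Build a pile of demand as follows. For $t=t_1,\dots,t_2$, add the urgent demand arriving at $t$. Then drop as little energy as possible to make the pile fit under $w_t/\gamma+\lambda(t)/\rho$. Before the addition, the pile fits under $w_{t-1}/\gamma+\lambda(t)/\rho$, because $\lambda$ is nondecreasing. By Lemma 1, at most $\Delta_t$ is dropped.

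Let $M$ be the energy of the final pile. Put $c=\sum_t\lambda(t)/\rho$ and $\omega=\sum_tw(t)/\gamma$, with sums over $[t_1,t_2]$. By (8), $M>\rho c+\gamma\omega$. Moreover, for each $t$, the part of the final pile that arrived by $t$ fits under $w_t/\gamma+\lambda(t)/\rho$.

Place slot $t$ on the interval $(j_t-1,j_t]$ of an axis that measures time left. Spread supply and consumption uniformly within slots. Regard $\lambda$ and $w$ as functions on this axis, equal to zero beyond $j_{t_1}$. Let $m$ be the measure that puts each deferrable load of the pile at $j_{s_n}$ and spreads each non-deferrable load of the pile over its slot. In a schedule that respects nominal windows, demand at position $x$ is served within $[x/\kappa,x]$.

Fix $z>1$ and $x\in(0,j_{t_1}]$. In the slot containing $x$, all demand at positions at least $x$ has arrived, and generation at those positions is known exactly. Therefore

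$$m[x,zx)\le\frac{\lambda(x)}\rho\Big(z-\frac1\kappa\Big)x+\frac1\gamma\int_x^{zx}w+\frac{1+\eta}\gamma\int_{x/\kappa}^xw,$$

$$m[\kappa x,zx)\le\frac{\lambda(x)}\rho(z-1)x+\frac1\gamma\int_x^{zx}w .$$

The first inequality is omitted if $\eta=\infty$. Integrate both against $dx/x$. The left sides become $M\ln z$ and $M(\ln z-\ln\kappa)^+$. We obtain

$$(M-\omega)\ln z-c(z-1)\le\min\{M\ln\kappa,\ c/C+(1+\eta)\omega\ln\kappa\}.$$

Rescale so that $M=1$, and then increase $c$ until $\rho c+\gamma\omega=1$. The inequality becomes strict for every $z\ge1$. Taking the maximizer $z=(1-\omega)/c$ contradicts (5).

**(a) implies (c).** Suppose that (5) fails at $(c,\omega)$. Decrease $c$ slightly, so that the inequality still fails and $\rho c+\gamma\omega<1$.

Index the slots by $j=T+1-t$, and take $b=0$. In each slot $j\ge C$, release a load with energy $1/j$, nominal length $\lfloor j/C\rfloor$ and deadline $T$. Generation in slot $j$ is $\gamma\omega/j$. Until it is realized, its prediction is $1+\eta$ times that amount. If $\eta=\infty$, the prediction is instead a constant so large that one slot could supply the benchmark's entire demand.

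At slot $j$, the controller cannot exclude the continuation in which no more loads arrive and future generation equals its prediction. We claim that this continuation has a benchmark with peak at most $c/j$, for all $j\ge j_0$, where $j_0$ does not depend on $T$.

By (2), it suffices to check the interval covered by the nominal windows of loads $i,\dots,k$, for $j\le i\le k$. Put $Y=i/(\kappa j)\ge1/\kappa$ and $Z=k/j\ge1$. For finite $\eta$, demand minus supply on this interval is

$$(1-\omega)\ln\frac ZY-\ln\kappa-c(Z-Y)-\eta\omega\Big(\ln\frac1Y\Big)^++O(1/j),\tag{17}$$

uniformly in $i$, $k$ and $T$. Write $H=H(1-\omega,c)$.

If $Y\ge1$, then $Z-Y\ge Z/Y-1$. So (17) is at most $H-\ln\kappa+O(1/j)$.

If $Y=e^{-u}$ with $0\le u\le\ln\kappa$, then (17) is at most

$$H-\ln\kappa+\big(1-(1+\eta)\omega\big)u-c(1-e^{-u})+O(1/j).$$

The main term is convex in $u$. Its values at the endpoints are $H-\ln\kappa$ and $H-c/C-(1+\eta)\omega\ln\kappa$. Both are negative, because (5) fails.

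If $\eta=\infty$, only intervals with no future slot need checking. They have $Y\ge1-2/j$, and the bound $H-\ln\kappa+O(1/j)$ applies. This proves the claim.

For $j<j_0$, the continuation has a benchmark whose peak is bounded independently of $T$. Indeed, the loads with index above $\kappa j_0$ use only realized slots and can be served with peak $c/j_0$. The remaining loads have bounded total energy.

Under (a), the controller therefore draws at most $\rho c/j$ in each slot $j\ge j_0$, and $O(1)$ in total in the other slots. Comparing total demand with total supply gives

$$\ln T-O(1)\le(\rho c+\gamma\omega)\ln T+O(1),$$

which is false for large $T$. ∎

*The peak lower bound in Theorem 2.* Let $C>1$ and $\rho\ge1$, and suppose that $\rho\ln\rho-\rho+1<1/C$. Since $\ln\kappa\ge1/C$, inequality (5) fails at $\eta=\omega=0$ and $c=1/\rho$. The input above then has $w\equiv0$, and so do its continuations. Hence no controller has peak ratio $\rho$ on all no-surplus inputs. ∎

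### A.6 Proof of the corollaries

*Corollary 1.* The first claim follows from (1), with the infimum attained by Theorem 1. Substituting $z=e^u$ in (4) gives

$$\rho_2(C)=\min_{u>0}\Big\{\frac{\sinh^2(u/2)}{(u/2)^2}+\frac{1-e^{-u}}{Cu^2}\Big\}.$$

The minimizer tends to $0$ as $C\to\infty$. Near $0$, the expression is $1+u^2/12+1/(Cu)+O(u^4+1/C)$. Its main part is smallest at $u=(6/C)^{1/3}$, which gives the stated expansion. The expansion of $\rho_\infty$ follows from $\rho\ln\rho-\rho+1=(\rho-1)^2/2+O((\rho-1)^3)$. ∎

*Corollary 2.* (i) If $\gamma=1$, the left side of (5) equals $cH(\rho,1)$. It tends to $0$ as $c\to0$, while the right side tends to $\ln\kappa$.

(ii) For $\eta=0$, the second term attains the minimum in (5), because $c\le1-\omega$ and $1/C\le\ln\kappa$. So (5) asks for some $z\ge1$ with

$$(1-\omega)\ln z-c(z-1/\kappa)\ge\omega\ln\kappa .$$

With $z'=\kappa z$ and $c'=c/\kappa$, this reads

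$$(1-\omega)\ln z'-c'(z'-1)\ge\ln\kappa .$$

Any $z'\ge1$ satisfying the last inequality is at least $\kappa$. It is therefore exactly condition (5) for $(\kappa\rho,\gamma)$ and $\eta=\infty$. Finally, (5) with $\eta=\infty$ and $\omega=0$ gives $\ln\rho-1+1/\rho\ge\ln\kappa$, and hence $\rho\ge\kappa$.

(iii) Let $h=\ln\rho_\infty(C)$ and $z=\kappa\rho_\infty(C)$. Then $\ln z=\gamma h$, and the equation defining $\rho_\infty(C)$ gives $z-1=\rho h$. Whenever $\rho c+\gamma\omega=1$,

$$(1-\omega)\ln z-c(z-1)=\ln z-h=\ln\kappa .$$

So (5) holds. The orders follow from Corollary 1. ∎
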